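# Unlearning Can Discourage Learning under Correlated Privacy Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The right to unlearn insures a user against privacy leakage. *Unlearning Incentivizes Learning under Privacy Risk* shows that, without externalities, this right never raises the flat payment needed to recruit a user, and leaves externalities as future work. We determine how badly the guarantee can fail when secrets are correlated and leakage is measured against the local models that the platform retains. Our setting has binary effort, flat payments, and ex ante identical users with concave utility. For a stationary sequence of users, we find the limiting payments exactly: a few departures at one end can empty the platform. We then bound the worst-case factor by which unlearning raises the payment. For jointly Gaussian secrets in Gaussian noise, we compute this factor exactly in terms of the variance and the mean leakage. Allowing all log-concave laws adds at most one. With $n$ users and a fixed variance bound, the factor is $(1+o(1))\ln n$ for both classes. For arbitrarily correlated secrets under $\varepsilon$-local differential privacy with $\varepsilon\le1$, it is $\Theta(1+n\varepsilon^2)$.

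## CCS Concepts

• **Security and privacy → Economics of security and privacy**; • **Mathematics of computing → Information theory**.

## Keywords

Machine Unlearning, Data Externalities, Risk Aversion, Lower Bounds

# 1 Introduction

## 1.1 Background

A user who joins a federated learning platform does not know in advance how much its local model will reveal. If it can withdraw the model afterwards, its loss is capped. The authors of [1] formalize this insurance effect. They compare the least flat payments that induce training with unlearning disabled ($t_D$) and enabled ($t_E$), and prove that $t_E\le t_D$ [1, Theorem 1].

Their analysis treats each user in isolation, and their conclusion raises the case in which one deletion prompts others. This case arises naturally from their own measure of leakage, which counts what a local model reveals *beyond what the platform already knows*. Similar users shield one another. When one is unlearned, the others leak more and may leave in turn.

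## 1.2 Challenges

With correlated secrets, the option to leave protects its holder but exposes everyone else. It is not clear which effect dominates, especially when almost all users are initially content.

QUESTION 1. *Does unlearning still lower the required payment when secrets are correlated?*

Counting departures is not enough to measure the damage. A risk-averse user cares about the whole distribution of its final payoff, including the extra leakage it bears if it stays.

QUESTION 2. *By what factor can unlearning raise the payment in the Gaussian model of [1]?*

A platform might add noise so that no single local model matters much. However, a long chain of small effects can still empty the platform.

QUESTION 3. *How much local noise is needed to keep this factor bounded under arbitrary correlation?*

## 1.3 Main Work and Contributions

We work in the binary-effort, flat-payment setting of [1, Section 4.1]. We call the worst-case value of $t_E/t_D$ the *price of unlearning*.

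- **Reversal of the incentive effect.** For a stationary sequence of users, we find the limits of both payments (Theorem 1). Every Gaussian sequence with nonconstant spectral density has $t_E>t_D$ once users are sufficiently privacy-sensitive and numerous.
- **The exact Gaussian price.** Under Gaussian noise and a variance bound, we give a closed form for the price of jointly Gaussian secrets. The price of log-concave secrets exceeds it by at most one. For $n$ users, both are asymptotic to $\ln n$ (Theorem 2).
- **The price under local privacy.** For $\varepsilon\le1$, the price under $\varepsilon$-local differential privacy is $\Theta(1+n\varepsilon^2)$ (Theorem 3). The lower bound uses binary secrets generated by a tree code.

Each result holds for every utility function allowed in Section 3.2. Thus no degree of risk aversion restores the guarantee of [1].

# 2 Related Work

Carlini et al. [2] found experimentally that removing the most exposed training points exposes new ones. They called this the *privacy onion effect* and noted its relevance to unlearning. Acemoglu et al. [3] showed that correlation depresses the price of data. We measure how much of that discount a right to withdraw can remove.

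The closest economic studies are [4, 5]. They analyze revocation games with cascades, and [4] shows that a server may prefer to forbid unlearning. Their users interact through retraining costs or model accuracy, and treat their own privacy costs as unaffected by other departures. Recent work also considers retention pricing [6], adaptive deletion requests [7], and redaction of correlated records [8]. To our knowledge, none of these gives tight bounds on the payment caused by shifting leakage.

The closest mathematical work is that of Dunagan and Vempala [9]. They give tight bounds on the number of points discarded by iterated outlier removal, and our Gaussian cascade is a regularized form of that process. It is also known that a Gaussian log-determinant is at most a logarithmic factor times the effective dimension [10]. A logarithm is therefore to be expected in the Gaussian case. Our contributions are the exact value, the comparison of payments under concave utility, and the results beyond Gaussian laws.

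We borrow several other ideas. The two rates in Theorem 1 are, net of noise, the entropy rate and the erasure entropy rate of Verdú and Weissman [11]. The wave that starts at a boundary parallels threshold saturation in coding theory [12]. Random tree codes and their error analysis are classical [13, 14]. Our removal order adapts that of Matula and Beck [15], and Proposition 1(ii) is Segal's divide-and-conquer argument [16].

# 3 Model and Preliminary

## 3.1 Federated Learning Setting

Each user $i\in N=\{1,\dots,n\}$ has a secret $X_i$. Training produces a local model $W_i\sim Q_{X_i}$, independently across users given the secrets. We consider two kinds of channel $Q$.

- *Gaussian noise:* $W_i=X_i+Z_i$ with $Z_i\sim\mathcal N(0,1)$. This is [1, Example 1] after rescaling.
- *$\varepsilon$-local differential privacy (LDP):* $Q_x\le e^\varepsilon Q_{x'}$ for all $x,x'$.

We take the law of $X$ to be its law given the platform's pre-trained model, and absorb the factor $\delta$ of [1] into the privacy sensitivity.

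DEFINITION 1. *If the platform retains the local models of $T\subseteq N$, the leakage of $i\in T$ is*
$$R_i(T)=I(X_i;W_i\mid W_{T\setminus i}).$$

Let $f(T)=I(X_T;W_T)$. The chain rule and conditional independence give
$$R_i(T)=f(T)-f(T\setminus i),\qquad R_i(T)\ge R_i(T')\quad\text{for } i\in T\subseteq T'. \tag{1}$$

A *population* is a distribution over joint laws of $X$, with users assigned to positions uniformly at random. Users learn the realized law and their positions only after training. This is the privacy risk of [1]. We write $R=R_i(N)$ for the leakage of a random position. All our lower bounds use a single fixed law.

## 3.2 Payments and Unlearning

Users have privacy sensitivity $p>0$ and a differentiable concave utility $u:\mathbb R\to\mathbb R$ with $u'>0$ and $u(0)=0$. Training costs $c\in(0,\sup u)$, and we put $c_0=u^{-1}(c)$. Under a flat payment $t$, a retained user has payoff $t-pR_i(T)$. An unlearned user has payoff $0$.

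Call $T$ *$\tau$-stable* if $R_i(T)\le\tau$ for all $i\in T$. By (1), unions of stable sets are stable, so there is a largest one, $T(\tau)$.

If users with negative payoff leave in any order, the process ends at $T(t/p)$. No outsider wishes to return, since that would give a larger stable set. Every pure equilibrium is a stable set, so $T(t/p)$ is the equilibrium that all users weakly prefer. Our lower bounds therefore do not rely on a coordination failure.

The least payments that induce everyone to train are
$$t_D=\inf\{t\ge0:\ \mathbb E\,u(t-pR)\ge c\},$$
$$t_E=\inf\big\{t\ge0:\ \mathbb E\big[u(t-pR_i(T))\,\mathbf 1\{i\in T\}\big]\ge c,\ \ T=T(t/p)\big\}.$$
For independent secrets, these are equations (14) and (15) of [1].

DEFINITION 2. *Fix $u$. The price of unlearning of a class of populations is the supremum of $t_E/t_D$ over the class and over all $p$ and $c$.*

If the price is $P$, the incentive effect $(t_D-t_E)/t_E$ of [1] has infimum $1/P-1$.

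# 4 The Price of Unlearning

## 4.1 Reversal of the Incentive Effect

Let $(X_i)_{i\in\mathbb Z}$ be stationary, with any channel such that $I(X_0;W_0)<\infty$. Define the *interior* and *boundary* leakages
$$\rho=\lim_{k\to\infty}R_0(\{-k,\dots,k\}),\qquad \Psi=\lim_{k\to\infty}R_0(\{-k,\dots,0\}).$$
Both sequences are nonincreasing by (1), and $\Psi\ge\rho$.

**Theorem 1.** *For the population $(X_1,\dots,X_n)$, as $n\to\infty$,*
$$t_D\to c_0+p\rho,\qquad t_E\to\max\{c_0+p\rho,\ p\Psi\}.$$
*Moreover, $t_E\ge\max\{c_0+p\rho,\,p\Psi\}$ for every $n$.*

The proof is in Appendix A.2. At a payment strictly between $p\rho$ and $p\Psi$, only a bounded number of users initially wish to leave. Yet all $n$ leave, because each departure creates a new boundary.

Suppose the secrets are Gaussian with spectral density $\sigma$ on $[-\frac12,\frac12]$, and the noise is Gaussian. Then $R_0(T)=\frac12\ln\operatorname{Var}(W_0\mid W_{T\setminus0})$. The Szegő–Kolmogorov prediction and interpolation formulas [17] give
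$$\Psi=\tfrac12\int\ln(1+\sigma),\qquad \rho=-\tfrac12\ln\int\frac1{1+\sigma}. \tag{2}$$
By Jensen's inequality, $\Psi>\rho$ unless $\sigma$ is almost everywhere constant.

**Observation 1.** *For such a nonconstant $\sigma$ and any $p>c_0/(\Psi-\rho)$, unlearning strictly raises the payment for all large $n$. In this range, the limiting extra payment grows with privacy sensitivity.*

## 4.2 Gaussian and Log-Concave Secrets

Log-concave laws include Gaussian laws and uniform laws on convex bodies. We allow laws supported on affine subspaces.

**Theorem 2.** *Assume Gaussian noise and $\operatorname{Var}X_i\le y$ for every $i$ and every realized law.*

*(i) Let $0<\rho\le\frac12\ln(1+y)$ and $\kappa=y/(1-e^{-2\rho})$. The price of jointly Gaussian populations, of any size, with $\mathbb ER\ge\rho$ is exactly*
$$\Lambda(y,\rho)=\frac{y\ln\kappa}{2\rho\,(\kappa-1)}.$$
*The corresponding price of log-concave populations lies in $[\Lambda,\Lambda+1]$.*

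*(ii) For fixed $y>0$, the price of $n$-user Gaussian populations and the price of $n$-user log-concave populations are both $(1+o(1))\ln n$.*

The proof is in Appendix A.3. At $\rho=\frac12\ln(1+y)$, the leakage of independent Gaussian secrets, we get $\Lambda=1$, in agreement with [1]. As $\rho\to0$, we get $\Lambda=\ln\frac{y}{2\rho}+o(1)$. The worst case is approached by band-limited stationary sequences.

## 4.3 Arbitrary Correlation under Local Privacy

Without log-concavity, the price can be exponentially larger.

**Theorem 3.** *Let $0<\varepsilon\le1$. The price of $n$-user populations with an $\varepsilon$-LDP channel is $\Theta(1+n\varepsilon^2)$, with absolute constants. The lower bound holds for binary secrets under randomized response. The price is also $\Theta(1+n\varepsilon^2)$ for secrets in $[-\varepsilon,\varepsilon]$ under Gaussian noise.*

The proof is in Appendix A.4. In the construction, the leakages of all $n$ users initially sum to $O(1)$. Yet every nonempty set has a member who leaks $\Omega(\varepsilon^2)$. The proof also shows that $f(N)\le8n\varepsilon^2$ for every law.

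**Observation 2.** *Local privacy alone keeps the price bounded only when $\varepsilon=O(n^{-1/2})$. In that regime, all local models together carry $O(1)$ nats about the secrets.*

## 4.4 Beyond Flat Payments

A contract that pays $c_0+pR_i(T)$, recomputed after every deletion, prevents cascades. It costs the same with or without unlearning, so our lower bounds do not extend to all contracts. They do extend to two natural families.

Call a law *$\tau_0$-exposed* if every nonempty $T$ has a member with $R_i(T)\ge\tau_0$. Each of our lower bounds comes from this property. In Theorem 1, $\tau_0=\Psi$.

**Proposition 1.** *Fix a $\tau_0$-exposed law.*

*(i) Suppose a retained user with current leakage $r$ is paid $t(r)$, where $t(r)-t(r')\le\theta p(r-r')$ for all $r\ge r'$ and some $\theta\in[0,1)$. Then, in every pure equilibrium, each retained user is paid at least $(1-\theta)p\tau_0$.*

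*(ii) Suppose user $i$ is paid a personalized amount $t_i$ if retained, and full retention is the only pure equilibrium. Then $\frac1n\sum_it_i\ge p\tau_0$.*

The proof is in Appendix A.5.

# 5 Numerical Examples

Let $\sigma=y/\alpha$ on a band of width $\alpha$, and $\sigma=0$ elsewhere. The table evaluates (2). The last column is the limit of $t_E/t_D$ as $n\to\infty$ and then $p\to\infty$. The value $y=100$ is the mean signal-to-noise parameter in the simulations of [1].

| $y$ | $\alpha$ | $\rho$ | $\Psi$ | $t_E/t_D$ |
|---|---|---|---|---|
| 1 | 0.1 | 0.0477 | 0.1199 | 2.5 |
| 1 | 0.01 | 0.0050 | 0.0231 | 4.6 |
| 100 | 0.1 | 0.0526 | 0.3454 | 6.6 |
| 100 | 0.01 | 0.0050 | 0.0461 | 9.2 |

# 6 Conclusion

The guarantee that unlearning never raises a flat payment does not extend to correlated users. The worst-case loss is logarithmic in $n$ for log-concave secrets of bounded variance in Gaussian noise. It is linear in $n$ for arbitrary secrets at any fixed LDP level $\varepsilon\le1$. We leave open the exact log-concave price within $[\Lambda,\Lambda+1]$, continuous hidden effort, and platforms that see only an aggregate of the local models.

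# A Proofs

Leakages are bounded in every class considered. Hence all expectations are finite and $t_D$ is attained.

## A.1 Three Lemmas

Fix a law and put $U_1=N$. For $j=1,\dots,n$, let $i_j$ maximize $R_i(U_j)$ over $i\in U_j$, let $r_j$ be the maximum, and put $U_{j+1}=U_j\setminus i_j$. Define the *exit threshold*
$$R^*_{i_j}=\min_{l\le j}r_l.$$
For $\tau\ge0$, the set $A=A(\tau)=\{i:R^*_i>\tau\}$ is an initial segment $\{i_1,\dots,i_a\}$.

**Lemma 1.** *We have $T(\tau)=N\setminus A$, and $R_i(T(\tau))\le R^*_i$ for $i\in T(\tau)$. Moreover,*
$$\sum_{i\in A}R_i^*\le f(N)-f(N\setminus A). \tag{3}$$

*Proof.* If $a<n$, then $r_{a+1}\le\tau$, so $U_{a+1}$ is stable. For $j\le a$, no stable subset of $U_j$ contains $i_j$, by (1) and $r_j>\tau$. By induction, every stable set lies in $U_{a+1}$. Thus $T(\tau)=U_{a+1}$.

For $j>a$, we have $R^*_{i_j}=r_l$ for some $a<l\le j$. Then $R_{i_j}(U_{a+1})\le R_{i_j}(U_l)\le r_l$.

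Finally, $R^*_{i_j}\le r_j=f(U_j)-f(U_{j+1})$. Summing over $j\le a$ gives (3). ∎

Let $R^*$ be the exit threshold of a random position, and put $\bar R_A=\frac1{|A|}\sum_{i\in A}R_i(N)$.

**Lemma 2.** *Let $L\ge1$. Then $t_E\le Lt_D$ for all $u,p,c$, provided that*
$$\mathbb E(R^*-\tau)^+\le\mathbb E(LR-\tau)^+\quad\text{for all }\tau\ge0. \tag{4}$$
*Condition (4) holds if one of the following holds for every realized law and every nonempty $A=A(\tau)$:*

*(a) $\sum_{i\in A}R_i^*\le L|A|\bar R_A$.*

*(b) $\sum_{i\in A}R_i^*\le|A|\,\psi(\bar R_A)$, where $\psi$ is a fixed concave nondecreasing function with $\psi(0)=0$ and $\psi(\rho)\le L\rho$ for some $0<\rho\le\mathbb ER$.*

*Proof.* The function $\varphi(x)=-u(t_D-px/L)$ is convex and increasing on $[0,\infty)$. It therefore equals $\varphi(0)+\int_{[0,\infty)}(x-\tau)^+\,d\nu(\tau)$ for a nonnegative measure $\nu$. So (4) gives
$$\mathbb E\,u(t_D-pR^*/L)\ge\mathbb E\,u(t_D-pR)\ge c.$$
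By Lemma 1, a user's final payoff under the payment $Lt_D$ is at least $(Lt_D-pR^*)^+\ge t_D-pR^*/L$. Hence $t_E\le Lt_D$.

Let $\mathcal A=\{R^*>\tau\}$, which we may assume has positive probability. Under (a),
$$\mathbb E(R^*-\tau)^+\le\mathbb E[(LR-\tau)\mathbf 1_{\mathcal A}]\le\mathbb E(LR-\tau)^+.$$
Under (b), we have $\psi(x)\le L\max\{x,\rho\}$, and Jensen's inequality gives $\mathbb E[R^*\mid\mathcal A]\le\psi(\mathbb E[R\mid\mathcal A])$. Therefore
$$\mathbb E(R^*-\tau)^+\le\max\big\{\mathbb E[(LR-\tau)\mathbf 1_{\mathcal A}],\ \Pr(\mathcal A)(L\,\mathbb ER-\tau)\big\}\le\mathbb E(LR-\tau)^+.\qquad∎$$

**Lemma 3.** *For a $\tau_0$-exposed law, $t_E\ge p\tau_0$ and $\sup_{p,c}t_E/t_D\ge\tau_0/\mathbb ER$.*

*Proof.* If $t<p\tau_0$, then $T(t/p)$ is empty and the expected utility is $0<c$. This proves the first claim.

Fix $\eta>0$, and take $c=p^2$ and $t=p(\mathbb ER+\eta)$. As $p\to0$, we have $\mathbb E\,u(t-pR)=u'(0)p\eta+o(p)$, which eventually exceeds $c$. So $t_D\le p(\mathbb ER+\eta)$ for small $p$. ∎

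## A.2 Proof of Theorem 1

Put $\rho_k=R_0(\{-k,\dots,k\})$. Every leakage lies in $[\rho,\rho_0]$, and all but $2k$ users have $R_i(N)\le\rho_k$. Thus $R\to\rho$ in probability, and $t_D\to c_0+p\rho$.

The largest element of any nonempty set leaks at least $\Psi$, by (1) and stationarity. Lemma 3 gives $t_E\ge p\Psi$. Every payoff is at most $(t-p\rho)^+$, so also $t_E\ge c_0+p\rho$.

Now fix $t>\max\{c_0+p\rho,\,p\Psi\}$, and put $\tau=t/p$ and $A=A(\tau)$. Adding users in increasing order shows that
$$f(N\setminus A)\ge(n-|A|)\Psi,\qquad f(N)=n\Psi+o(n).$$
By (3), $\tau|A|\le\Psi|A|+o(n)$. Since $\tau>\Psi$, we get $|A|=o(n)$.

Choose $k$ with $t-p\rho_k>c_0$. All but $o(n)$ users $i$ have $\{i-k,\dots,i+k\}\subseteq T(\tau)$, and so obtain utility at least $u(t-p\rho_k)>c$. The others obtain at least $0$. Hence $t_E\le t$ for large $n$. ∎

## A.3 Proof of Theorem 2

Let $Y$ be a log-concave vector and $Z$ an independent standard Gaussian vector. Put $C_s=\operatorname{Cov}(Y\mid\sqrt sY+Z)$ and $m(s)=\mathbb E\operatorname{tr}C_s$. We use four known facts.

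- (F1) $I(Y;Y+Z)=\frac12\int_0^1m(s)\,ds$ [18].
- (F2) $m'(s)=-\mathbb E\operatorname{tr}C_s^2$ [19].
- (F3) Every eigenvalue of $C_s$ is at most $1/s$ [20].
- (F4) $\mathbb E|Y-\mathbb EY|^4\le K_0\,m(0)^2$ for an absolute constant $K_0$ [21].

Facts (F2) and (F3), a standard pairing in stochastic localization [22], imply that $s\,m(s)$ is nondecreasing.

Given any set of local models, any subvector of $X$ is log-concave. Indeed, Gaussian likelihoods and marginalization both preserve log-concavity [20]. We may therefore apply (F1)–(F3) conditionally and then average.

**Step 1: leakage bounds posterior variance.** Put $\mu(x)=1-e^{-2x}$ and $M_i=\mathbb E\operatorname{Var}(X_i\mid W_N)$. We claim that
$$M_i\le\mu(R_i(N)). \tag{5}$$
Assume $M_i>0$, and let $m$ be the averaged function for $X_i$ given $W_{N\setminus i}$. By (F2) and Jensen's inequality, $(1/m)'\ge1$. Hence $0<1/m(s)\le1/M_i-(1-s)$. Then (F1) gives
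$$2R_i(N)\ge\int_0^1\frac{M_i\,ds}{1-(1-s)M_i}=-\ln(1-M_i),$$
which is (5).

**Step 2: the upper bounds in (i).** Let $A$ be nonempty, and let $m$ be the averaged function for $X_A$ given $W_{N\setminus A}$. By (F1), (5), and concavity of $\mu$,
$$f(N)-f(N\setminus A)=\tfrac12\int_0^1m,\qquad m(0)\le|A|y,\qquad m(1)\le|A|\mu(\bar R_A).$$
We may assume $m\not\equiv0$.

In the Gaussian case, $m(s)=\sum_j(s+1/\lambda_j)^{-1}$, where the $\lambda_j$ are the positive eigenvalues of $\operatorname{Cov}(X_A\mid W_{N\setminus A})$. The harmonic mean is concave, so $1/m$ is concave and
$$\frac1{m(s)}\ge\frac{1-s}{m(0)}+\frac s{m(1)}.$$
By (3), the inequality in Lemma 2(b) holds with
$$\psi_G(x)=\frac12\int_0^1\Big(\frac{1-s}{y}+\frac{s}{\mu(x)}\Big)^{-1}ds.$$

In the log-concave case, $m(s)\le\min\{m(0),\,m(1)/s\}$. So the same inequality holds with
$$\psi_{LC}(x)=\frac12\int_0^1\min\{y,\ \mu(x)/s\}\,ds.$$

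Both functions are concave and nondecreasing, and both vanish at $0$. Integration gives
$$\psi_G(\rho)=\frac{\mu(\rho)}2\cdot\frac{\kappa\ln\kappa}{\kappa-1}=\Lambda\rho,\qquad \psi_{LC}(\rho)=\frac{\mu(\rho)}2(1+\ln\kappa)\le(\Lambda+1)\rho, \tag{6}$$
where we used $\mu(\rho)\le2\rho$. Also $\Lambda\ge1$, because $\psi_G(x)/x$ is nonincreasing and equals $1$ at $x=\frac12\ln(1+y)$. Lemma 2 now gives both upper bounds.

**Step 3: the lower bound in (i).** Put $\alpha=y/(\kappa-1)$. The assumption on $\rho$ gives $\alpha\le1$. Take the stationary Gaussian sequence with $\sigma=\kappa-1$ on $[-\alpha/2,\alpha/2]$ and $\sigma=0$ elsewhere. Its variance is $y$.

By (2), its interior leakage is $-\frac12\ln(1-y/\kappa)=\rho$, and $\Psi=\frac\alpha2\ln\kappa=\Lambda\rho$. Every finite segment has $\mathbb ER\ge\rho$. By Theorem 1, $t_E/t_D\to\Lambda$ as $n\to\infty$ and then $p\to\infty$.

**Step 4: the upper bound in (ii).** Fix a realized log-concave law, with largest variance $y_*$ and mean leakage $\rho_*$. If $y_*=0$, all leakages vanish, so assume $y_*>0$. Let $m$ be the function for the whole vector $X$, and put $V=m(0)\ge y_*$.

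By Jensen's inequality and (F4),
$$\mathbb E\operatorname{tr}C_s^2\le\mathbb E(\operatorname{tr}C_s)^2\le\mathbb E|X-\mathbb EX|^4\le K_0V^2.$$
So (F2) gives $m(s_0)\ge V/2$ at $s_0=\min\{1,\,1/(2K_0V)\}$. By (5),
$$n\mu(\rho_*)\ge m(1)\ge s_0\,m(s_0)\ge\min\{V/2,\ 1/(4K_0)\}.$$
Hence $y_*/\mu(\rho_*)\le n\max\{2,4K_0y\}$.

Apply Step 2 and (6) to this law, with $(y_*,\rho_*)$ in place of $(y,\rho)$. This is allowed because $0<\rho_*\le\frac12\ln(1+y_*)$. By Lemma 2(b), the law satisfies (4) with
$$L=1+\ln\big(n\max\{2,4K_0y\}\big).$$
This $L$ does not depend on the law, so (4) survives averaging over laws. Thus the price is at most $\ln n+O_y(1)$.

**Step 5: the lower bound in (ii).** Define $g$ by $g^n=n/\ln^2n$. Let $X_i=a_iG$, where $G$ is one standard Gaussian variable and $a_i^2=(g-1)g^{i-1}$. The variances are $O(1/\ln n)$, so they are at most $y$ for large $n$.

Here $f(T)=\frac12\ln(1+\sum_{i\in T}a_i^2)$, so $R_k(\{1,\dots,k\})=\frac12\ln g$ for every $k$. Applying (1) to the largest element of a set shows that the law is $\frac12\ln g$-exposed. On the other hand,
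$$R_i(N)=\tfrac12\ln\Big(1+\frac{a_i^2}{g^n-a_i^2}\Big)\le\frac{a_i^2}{2g^{n-1}},$$
so $\mathbb ER\le g/(2n)$. By Lemma 3, the price is at least $(n\ln g)/g=(1-o(1))\ln n$. ∎

## A.4 Proof of Theorem 3

**Step 1: channel estimates.** Let $q_x$ be the density of $Q_x$ with respect to a common measure. Put
$$B(x,x')=\int\sqrt{q_xq_{x'}},\qquad H(x,x')=\int(\sqrt{q_x}-\sqrt{q_{x'}})^2=2-2B(x,x').$$
Both kinds of channel satisfy
$$\mathrm{KL}(Q_x\|Q_{x'})\le8H(x,x'),\qquad B(x,x')\ge e^{-\varepsilon^2/2}. \tag{7}$$

Under LDP, $\mathrm{KL}\le\chi^2\le(1+e^{1/2})^2H\le8H$. Also $\sqrt{q_xq_{x'}}\ge(q_x+q_{x'})/(2\cosh(\varepsilon/2))$ pointwise, and $\cosh(\varepsilon/2)\le e^{\varepsilon^2/8}$.

Under Gaussian noise, put $d=|x-x'|\le2\varepsilon$. Then $\mathrm{KL}=d^2/2$, $B=e^{-d^2/8}$, and $H\ge d^2/8$.

**Step 2: leakage changes slowly.** For $i\notin U$, put $J_i(U)=\mathbb E\,H(X_i,X_i')$, where $X$ and $X'$ are independent draws from the posterior given $W_U$. Then
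$$\tfrac12J_i(T\setminus i)\le R_i(T)\le8J_i(T\setminus i). \tag{8}$$

To see this, write $R_i(T)=\mathbb E\,\mathrm{KL}(Q_{X_i}\|\bar Q)$, where $\bar Q$ is the posterior mixture given $W_{T\setminus i}$. Convexity of KL and (7) give the upper bound. For the lower bound, KL is at least $\|\sqrt{q_{X_i}}-\sqrt{\bar q}\|_2^2$. The mean squared distance from a random vector to a fixed vector is at least half that between two independent copies.

Since (7) gives $H\le\varepsilon^2$, every leakage is at most $8\varepsilon^2$. In particular, $f(N)\le8n\varepsilon^2$.

Next, for $S$ disjoint from $U\cup\{i\}$,
$$J_i(U\cup S)\ge e^{-\varepsilon^2|S|}J_i(U). \tag{9}$$
To prove this, condition on $W_U$, and let $\pi$ be the posterior of $X$. Let $\ell_x$ be the density of $W_S$ given $X=x$, and put $\bar\ell=\int\ell_x\,d\pi(x)$. Draw two independent samples from the posterior that also conditions on $W_S$. After averaging over $W_S$, their joint density with respect to $\pi\otimes\pi$ is
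$$\int\frac{\ell_x\ell_{x'}}{\bar\ell}\ \ge\ \Big(\int\sqrt{\ell_x\ell_{x'}}\Big)^2\ \ge\ e^{-\varepsilon^2|S|}.$$
The two inequalities are Cauchy–Schwarz and (7). Integrating $H\ge0$ gives (9).

**Step 3: the upper bound.** Let $k=\lceil\varepsilon^{-2}\rceil$. For $j\le\min\{k,n\}$, the set $N\setminus U_j$ has fewer than $\varepsilon^{-2}$ elements. By (8) and (9),
$$R^*_{i_j}\le R_{i_j}(U_j)\le16e\,R_{i_j}(N).$$
Exit thresholds are nonincreasing in $j$. So, for $A=\{i_1,\dots,i_a\}$,
$$\sum_{i\in A}R_i^*\le\max\{1,a/k\}\sum_{j\le\min\{a,k\}}R^*_{i_j}\le16e\max\{1,n\varepsilon^2\}\,|A|\bar R_A.$$
Lemma 2(a) gives $t_E\le44\max\{1,n\varepsilon^2\}\,t_D$.

**Step 4: the construction.** Independent, identically distributed secrets give $t_E=t_D$, so the price is at least $1$. We may therefore assume that $n\ge b$, where $b=\lceil10/\varepsilon^2\rceil+1\le12/\varepsilon^2$. Split the users into $K$ ordered blocks, each of size between $b$ and $2b$.

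Secrets are bits. Under LDP, we use randomized response, which flips the bit with probability $1/(1+e^\varepsilon)$. Under Gaussian noise, we encode the bit as $\pm\varepsilon$. The value $z=B(0,1)$ is $1/\cosh(\varepsilon/2)$ or $e^{-\varepsilon^2/2}$, respectively. In both cases,
$$z\le e^{-\varepsilon^2/9},\qquad z^{b-1}\le\tfrac13,\qquad \mathrm{KL}(Q_0\|Q_1)=\mathrm{KL}(Q_1\|Q_0)\le2\varepsilon^2.$$

Let $\xi_1,\dots,\xi_K$ be independent Bernoulli$(1/50)$ bits. Let $\gamma$ be a function from binary strings to bits, to be fixed in Step 6. Every user in block $l$ holds the secret
$$\xi_l\oplus\gamma(\xi_1,\dots,\xi_{l-1}).$$
We call this sequence of $K$ bits the *codeword* of $\xi$.

**Step 5: the law is exposed for every $\gamma$.** Let $T$ be nonempty, let $l$ be the last block it meets, and take $i\in T$ in that block. Conditioning additionally on $\xi_1,\dots,\xi_{l-1}$ can only lower $R_i(T)$, because $W_i$ depends on the other variables only through $X_i$.

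After this conditioning, the earlier blocks carry no information about block $l$. The bit of block $l$ takes its two values with probabilities $1/50$ and $49/50$. Applying (8) and (9) to this conditional law gives
$$R_i(T)\ge\tfrac12\,e^{-2b\varepsilon^2}\cdot2\cdot\tfrac1{50}\cdot\tfrac{49}{50}\cdot2(1-z)\ge c_1\varepsilon^2$$
for an absolute constant $c_1>0$.

**Step 6: total leakage is bounded for some $\gamma$.** Fix a user $i$ in block $l$. Let $\hat\xi$ be a maximum a posteriori estimate of $\xi$ from $W_{N\setminus i}$, and let $\hat X_i$ be the secret it implies. The posterior mixture minimizes expected KL divergence, so
$$R_i(N)\le\mathbb E\,\mathrm{KL}(Q_{X_i}\|Q_{\hat X_i})\le2\varepsilon^2\Pr(\hat X_i\ne X_i).$$

Let $P$ be the law of $\xi$, and let $D(v,v')$ count the blocks in which the codewords of $v$ and $v'$ differ. Wherever $\hat\xi=v'$, the joint density of $v$ and the observation is at most that of $v'$ and the observation. It is thus at most their geometric mean. Each block supplies at least $b-1$ observations, so integration gives
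$$\Pr(\xi=v,\ \hat\xi=v')\le\sqrt{P(v)P(v')}\;3^{-D(v,v')}.$$

Now choose all values of $\gamma$ independently and uniformly. Suppose $v$ and $v'$ first differ at coordinate $j$. Their codewords differ in block $j$, and differ in each later block independently with probability $1/2$. Hence
$$\mathbb E_\gamma\,3^{-D(v,v')}\le(2/3)^{K-j+1}.$$
The sum of $\sqrt{P(v)P(v')}$ over all such pairs is at most
$$\big(\sqrt{1/50}+\sqrt{49/50}\big)^{2(K-j+1)}=(32/25)^{K-j+1}.$$

An error in $X_i$ requires $j\le l$. With $\beta=\frac23\cdot\frac{32}{25}=\frac{64}{75}$, we obtain
$$\mathbb E_\gamma\sum_{i}R_i(N)\le2\varepsilon^2\cdot2b\sum_{l=1}^K\sum_{j\le l}\beta^{K-j+1}\le48\,\frac{\beta}{(1-\beta)^2}<1920.$$

Fix a $\gamma$ for which the total leakage is below $1920$. The resulting law is $c_1\varepsilon^2$-exposed and has $\mathbb ER\le1920/n$. By Lemma 3, the price is at least $c_1n\varepsilon^2/1920$. ∎

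## A.5 Proof of Proposition 1

(i) In a nonempty equilibrium set, the largest leakage $r$ is at least $\tau_0$. Its owner stays only if $t(r)\ge pr$. A retained user with leakage $r'\le r$ is therefore paid
$$t(r')\ge pr-\theta p(r-r')\ge(1-\theta)p\tau_0.$$

(ii) Start from $T=\emptyset$. While some outsider has $t_i\ge pR_i(T\cup\{i\})$, add it to $T$. By (1), earlier members remain willing to stay. The process thus ends at an equilibrium, which must be $N$. Summing the entry conditions gives $\sum_it_i\ge pf(N)$. Finally, $f(N)=\sum_jr_j\ge n\tau_0$. ∎
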